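\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Scheduling on a Periodically Retrained Machine: Concave and Convex Costs Are Strongly NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A machine that is retrained while it works becomes faster over time. Ordering jobs on such a machine to minimize their total weighted completion time is the classical problem $1||\sum w_jf(C_j)$ with a concave cost function $f$. An approximation scheme has been known since 2010, but the problem is only known to be weakly NP-hard. This leaves open whether it has a pseudo-polynomial algorithm or a fully polynomial-time approximation scheme (FPTAS). We prove that it is strongly NP-hard and has no FPTAS unless P${}={}$NP, and we prove the same for convex $f$. The cost function need not depend on the instance. Hardness holds for every fixed machine whose speed follows a regular learning curve under periodic, non-uniform training, such as the machine with speed $\lceil\tau\rceil$ at time $\tau$. The proof replaces the learning curve by a tangent and decouples the resulting objective job by job. In contrast, we give an FPTAS for uniform training with any increasing power-law curve. For these curves, therefore, an FPTAS exists exactly when training is uniform, unless P${}={}$NP.
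\end{abstract}

\section{Introduction}

Many systems improve while they serve requests. An edge server, for example, may retrain its model once per window and use the improved model in the next window \cite{ekya,cai}. When the improvement takes the form of higher speed, the order in which jobs are served interacts with the learning process.

At constant speed, Smith's rule \cite{smith} minimizes the total weighted completion time by sorting. If the speed may both rise and fall, the problem is strongly NP-hard \cite{hohn}. Between these lies the \emph{increasing speed scheduling} problem of Stiller and Wiese \cite{stiller}, which is equivalent to $1||\sum w_jf(C_j)$ with concave $f$. They gave an efficient polynomial-time approximation scheme (PTAS), and Megow and Verschae \cite{megow} recorded the complexity of the problem as open. Weak NP-hardness for a concave cost was obtained only recently \cite{arp}. For convex $f$, weak NP-hardness dates from 1992 \cite{yuan}, and to our knowledge nothing stronger is known. This leads to the question:

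\emph{If the speed of a machine changes in only one direction, does its scheduling problem admit a pseudo-polynomial algorithm or an FPTAS?}

We answer it with steps resembling those that Cai, Zhou and Huang \cite{cai} used to allocate resources between retraining and inference: replace the learning curve by a line, and regroup the objective so that it separates. They use the separated objective to design an online algorithm. We use ours to design hard instances. Our contributions are as follows.

\begin{enumerate}
\item The answer is no, unless P${}={}$NP, for both concave and convex $f$. With $k$ speed levels, the problem is NP-hard for $k=2$ and W[1]-hard in $k$ for unary data (Theorem~\ref{thm:input}).

\item Strong NP-hardness holds for each fixed machine that combines a regular learning curve with periodic, non-uniform training (Theorem~\ref{thm:fixed}).

\item Non-uniformity is essential. Uniform training with an increasing power-law curve, which covers $f(t)=t^\beta$ for every rational $0<\beta<1$, admits an FPTAS (Theorem~\ref{thm:fptas}). This gives a dichotomy for these curves (Corollary~\ref{cor:dich}).
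\end{enumerate}

\section{Background and Related Works}

We draw on two lines of work: 1) learning curves under periodic retraining, and 2) scheduling with varying speed.

\subsection{Learning Curves and Periodic Retraining}

Learning curves are commonly fitted by power laws, logarithms and related functions \cite{domhan}. Cai, Zhou and Huang \cite{cai} model accuracy as an unknown concave function of the average past retraining. They bound this function by a line and exchange the order of summation. Each retraining decision then carries a weight summed over the later slots, and the slots can be treated separately.

In our model, training accumulates and it affects speed. Two similar steps appear in Lemmas~\ref{lem:tangent} and~\ref{lem:decouple}. As in \cite{cai}, they make the formula of the curve irrelevant.

\subsection{Scheduling with Varying Speed}

\subsubsection{Hardness}
H\"ohn and Jacobs \cite{hohn} proved strong NP-hardness for a piecewise linear $f$ that alternates between two slopes. Such a function is neither concave nor convex. Yuan \cite{yuan} proved weak NP-hardness for the convex cost $\max\{0,t-d\}$. The recent preprint \cite{arp} proves that airplane refueling, whose cost $-1/t$ is concave, is NP-complete. Its reduction starts from \textsc{Partition}, builds a quadratic penalty, and shifts the objective with an auxiliary job. Our proof also uses a quadratic penalty and an auxiliary first job, as well as the separator jobs that are standard in reductions from \textsc{3-Partition} \cite{gj}.

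\subsubsection{Algorithms}
The PTAS for increasing speed \cite{stiller} was extended to arbitrary speeds in \cite{megow}. For $f(t)=t^\beta$, Bansal, D\"urr, Thang and V\'asquez \cite{bansal} combined exchange inequalities to derive order constraints, with partial results when $0<\beta<1$. For airplane refueling, Li et al.\ \cite{li} used the constraints of \cite{vasquez} to show that the start time of a suitable job determines its predecessors. Their algorithm enumerates all schedules consistent with the constraints. Lemma~\ref{lem:threshold} is a statement of this type for concave powers. Our dynamic program follows the pattern of Lawler's decomposition for total tardiness \cite{lawler}.

\section{System Model and Problem Formulation}

In this section, we define the scheduling problem and the family of machines that we classify.

\subsection{System Overview}

A machine has speed $s(\tau)$ at time $\tau$, with $\int_0^\infty s=\infty$. Let $f(t)$ be the time by which it finishes $t$ units of work, so that $f$ is the inverse of $\tau\mapsto\int_0^\tau s$. Nondecreasing speeds correspond to concave $f$, and nonincreasing speeds to convex $f$.

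There are $n$ jobs, all available at time $0$. Job $j$ has size $p_j>0$ and weight $w_j>0$, and $P=\sum_jp_j$. Given an order of the jobs, $C_j$ is the total size of $j$ and its predecessors. The problem is
\begin{equation}
\min_{\text{orders}}\ \sum_{j=1}^n w_jf(C_j). \tag{P}\label{pro:P}
\end{equation}

The data are rationals with a common denominator. \emph{Strongly NP-hard} means NP-hard when this denominator and all numerators are bounded by a polynomial in $n$. The speed is either a step function given in the input or a fixed function of the following form.

\subsection{Speed Model}

Let $x(\tau)$ be the training received by time $\tau$, and let $h$ be the learning curve. The speed is
\[
s(\tau)=h(x(\tau)).
\]

\begin{assumption}\label{asp:x}
The profile $x:[0,\infty)\to[0,\infty)$ is nondecreasing, is positive for $\tau>0$, and satisfies $x(\tau+1)=x(\tau)+1$. Apart from finitely many rational points in each period, it is continuously differentiable with a bounded derivative.
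\end{assumption}

We call $x$ \emph{uniform} if $x(\tau)=\tau+x(0)$. A machine that is updated once per window has the non-uniform profile $x(\tau)=\lceil\tau\rceil$.

\begin{assumption}\label{asp:h}
The curve $h$ is continuous and monotone on $[x(0),\infty)$ and positive at positive arguments. For some constant $\mu$ and all large $y$, it is twice differentiable and
\[
y^{-\mu}\le\frac{|h'(y)|}{h(y)}\le\frac{\mu}{y},\qquad
|h''(y)|\le\frac{\mu}{y}\,|h'(y)|.
\]
\end{assumption}

Examples are $y^\alpha$, $2-(1+y)^{-\alpha}$ and $\log(1+y)$, where $\alpha>0$. Decreasing curves such as $(1+y)^{-1/2}$ are also allowed. They describe wear and give convex $f$.

\begin{assumption}\label{asp:comp}
The values of $x$, $h$, $s$ and (at large arguments) $h'$ at a rational point can be computed to within $1/M$ in time polynomial in $M$ and in the numerator and denominator of the point.
\end{assumption}

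Constants in $O(\cdot)$ may depend on $x$ and $h$, but not on the instance. We write $\equiv$ for equality up to a term that does not depend on the order of the jobs.

\subsection{Existing Approaches}

A reduction from \textsc{3-Partition} places long jobs as separators and lets short jobs fill the gaps. With increasing speed, this plan meets two difficulties. (1) A separator is usually held in place by a convex kink of $f$, that is, by a drop in speed, and a concave $f$ has no such kink. (2) The gaps run at different speeds, so a short job is not indifferent between them. Its preferences can outweigh the penalty for misplacing a separator. We overcome both difficulties by perturbing the weights.

\section{Reduction and Algorithm Design}

The reduction has three steps. (i) Replace $h$ by its tangent at a large argument, which turns (\ref{pro:P}) into a problem (\ref{pro:Q}) that is linear in the training profile (Lemma~\ref{lem:tangent}). (ii) Exchange the order of integration, so that each job pays only for the training profile on its own interval (Lemma~\ref{lem:decouple}). (iii) Choose weights that cancel the trend of the profile, and use its periodic part to hold the separators in place (Lemma~\ref{lem:gadget}). Section~\ref{sec:alg} treats uniform training, where there is no periodic part.

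\subsection{Linearize and Decouple the Objective of (\ref{pro:P})}

Let $\chi=1$ if $h$ is nondecreasing and $\chi=-1$ otherwise. Fix $\theta\in[0,1)$, and put
\[
X(\tau)=\chi x(\tau),\qquad \Psi(c)=\int_\theta^cX(\tau)\,d\tau .
\]
Give each job a \emph{nominal length} $q_j>0$ and a \emph{price} $v_j\in\mathbb R$. Suppose that $\theta+\sum_jq_j\le R-1$ and $\sum_j|v_j|=O(R)$, where $R\ge2$. For an order, let $c_j$ be $\theta$ plus the total nominal length of $j$ and its predecessors. The linearized problem is
\begin{equation}
\min_{\text{orders}}\ Z,\qquad Z=\sum_j\bigl(v_jc_j-q_j\Psi(c_j)\bigr). \tag{Q}\label{pro:Q}
\end{equation}

Let $K$ be an integer such that $K/R^2$ is at least a sufficiently large constant. Put $\sigma=h(K)$ and $\eta=|h'(K)|/h(K)$, so that $\eta=O(1/K)$. By Assumption~\ref{asp:h}, both $h$ and $|h'|$ stay within a factor of $2$ of their values at $K$ over any distance $O(R)$ from $K$. Since $x(K+\tau)=K+x(\tau)$, Taylor's theorem gives
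\begin{equation}
s(K+\tau)=\sigma\bigl(1+\eta X(\tau)+O(\eta R^2/K)\bigr) \label{eq:tangent}
\end{equation}
for $\theta\le\tau\le R$.

\begin{lemma}\label{lem:tangent}
Suppose that a machine satisfies (\ref{eq:tangent}) with $\sigma>0$ and $0<\eta=O(1/K)$. Give job $j$ size $\sigma q_j$ and weight $q_j+\eta v_j$, and process the jobs from time $K+\theta$. Then every order ends by time $K+R$ and has
\[
\mathrm{cost}\equiv\eta\bigl(Z+O(R^4/K)\bigr).
\]
\end{lemma}
\begin{proof}
On $[\theta,R]$ we have $X=O(R)$ and $\Psi=O(R^2)$. The work done between times $K+\theta$ and $K+\tau$ is
\[
\sigma\bigl(\tau-\theta+\eta\Psi(\tau)+O(\eta R^3/K)\bigr).
\]
At $\tau=R$ this exceeds $\sigma(R-1-\theta)$, so all jobs have ended. If job $j$ ends at time $K+\tau_j$, then
\[
\tau_j+\eta\Psi(\tau_j)+O(\eta R^3/K)=c_j .
\]
Thus $\tau_j-c_j=O(\eta R^2)$, and so $\Psi(\tau_j)-\Psi(c_j)=O(R^3/K)$. Consequently
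\[
\tau_j=c_j-\eta\Psi(c_j)+O(\eta R^3/K).
\]
Multiplying $K+\tau_j$ by $q_j+\eta v_j$ and summing, we find that the cost is
\[
K\sum_j(q_j+\eta v_j)+\sum_jq_jc_j+\eta Z+O(\eta R^4/K).
\]
The first sum does not depend on the order. Neither does the second, because $2q_jc_j=c_j^2-(c_j-q_j)^2+q_j^2$ telescopes.
\end{proof}

By Assumption~\ref{asp:x}, we can write $X(\tau)=\chi\tau+\bar X+\psi(\tau)$, where $\bar X$ is a constant and $\psi$ has period $1$ and mean zero. Extend $\psi$ periodically to $\mathbb R$, and define
\[
G_q(c)=\int_0^q y\,\psi(c-q+y)\,dy .
\]
This function also has period $1$ in $c$.

\begin{lemma}\label{lem:decouple}
$Z\equiv\sum_j\bigl((v_j-\chi q_j^2/2)\,c_j-G_{q_j}(c_j)\bigr)$.
\end{lemma}
\begin{proof}
Integrate $\Psi(c_j)=\Psi(\tau)+\int_\tau^{c_j}X$ over $\tau\in[c_j-q_j,c_j]$ and exchange the order of integration:
\[
q_j\Psi(c_j)=\int_{c_j-q_j}^{c_j}\Psi+\int_0^{q_j}y\,X(c_j-q_j+y)\,dy .
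\]
The intervals $[c_j-q_j,c_j]$ tile a fixed interval, so the first terms have a fixed sum. The second term equals $\chi q_j^2c_j/2+G_{q_j}(c_j)$ plus a quantity that depends only on $q_j$.
\end{proof}

\subsection{Encode Bin Filling in (\ref{pro:Q})}\label{sec:gadget}

An instance of \textsc{Bin Filling} consists of positive integers $m$, $B$ and $e_1,e_2,\dots$, where $A:=\sum_ie_i=(m+1)B$. It asks whether the $e_i$ can be split into $m+1$ groups of sum $B$. We use three known facts.
\begin{itemize}
\item The problem is NP-hard for unary data, since it contains \textsc{3-Partition} \cite{gj}.
\item For $m=1$ and binary data it is \textsc{Partition}, which is NP-hard \cite{gj}.
\item For unary data it is W[1]-hard in $k=m+1$. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $\phi(k)A^{o(k/\log k)}$ for any function $\phi$. This is proved for \textsc{Unary Bin Packing} in \cite{jansen}, and adding unit items makes the bins exactly full.
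\end{itemize}

Suppose that $x$ is not uniform. Then we can fix a rational $\theta\in[0,1)$ with one of the following properties.
\begin{itemize}
\item[(a)] For some $\kappa>0$, we have $\psi'\le-\kappa$ throughout a neighborhood of $\theta$.
\item[(b)] $\psi$ jumps down at $\theta$, that is, $\kappa:=\psi(\theta-)-\psi(\theta+)>0$.
\end{itemize}
Otherwise $\psi$ would have a nonnegative derivative on every piece and no downward jump. Being periodic, it would be constant, and $x$ would be uniform.

Let $N$ be $A^3$ times a sufficiently large integer constant. Put $\delta=B/N$ and $q=1-\delta$, and define
\[
\Gamma(c)=q\psi(c)+\int_c^{c+\delta}\psi,\qquad
z=\frac{\Gamma(\theta-)+\Gamma(\theta+)}2 .
\]
The instance of (\ref{pro:Q}) has two kinds of jobs:
\begin{itemize}
\item for each $e_i$, an \emph{item} of nominal length $q_i=e_i/N$ and price $\chi q_i^2/2$;
\item $m$ identical \emph{separators} of nominal length $q$ and price $\chi q^2/2+z$.
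\end{itemize}
The total nominal length is $m+\delta$ and $z=O(1)$, so we may take $R=m+3$.

For an order, let $S_k$ be the sum of the $e_i$ placed before the $k$-th separator, and let $d_k=S_k-kB$. Each $d_k$ is an integer with $|d_k|\le A$. Call the order \emph{balanced} if $d_1=\dots=d_m=0$. A balanced order exists exactly when the \textsc{Bin Filling} instance has a solution.

\begin{lemma}\label{lem:gadget}
There are numbers $Z_0$ and $\Delta=\Omega(N^{-2})$, independent of the order, such that $Z\le Z_0+0.1\Delta$ for every balanced order and $Z\ge Z_0+0.9\Delta$ for every other order.
\end{lemma}
\begin{proof}
We use the expression in Lemma~\ref{lem:decouple}. Since $q+\delta=1$ and $\psi$ has mean zero, the Lipschitz function $G_q$ satisfies
\[
G_q'(c)=q\psi(c)-\int_{c-q}^c\psi=\Gamma(c)
\]
almost everywhere. The $k$-th separator ends at $c=\theta+kq+S_k/N=\theta+k+d_k/N$. By periodicity, its term $zc-G_q(c)$ equals $z(\theta+k)-G_q(\theta)+H(d_k)$, where
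\[
H(d)=\int_0^{d/N}\bigl(z-\Gamma(\theta+y)\bigr)\,dy .
\]
The linear term of each item vanishes. Hence
\begin{equation}
Z\equiv\sum_{k=1}^mH(d_k)-\sum_{\text{items }i}G_{q_i}(c_i). \label{eq:Z}
\end{equation}
An item that follows exactly $k$ separators lies in the interval $\theta+kq+[0,A/N]$, all of which is within distance $A/N$ of $\theta+k$. Also $\sum_iq_i^2\le A^2/N^2$.

\emph{Case (a).} Our choice of $N$ ensures that $\psi'\le-\kappa$ within distance $2A/N$ of $\theta$. For $|c-\theta|\le A/N$,
\[
\Gamma'(c)=q\psi'(c)+\psi(c+\delta)-\psi(c)\le-\kappa(q+\delta)=-\kappa .
\]
Since $z=\Gamma(\theta)$, we get $H(d)\ge\kappa d^2/(2N^2)$ for $|d|\le A$. Put $\Delta=\kappa/(2N^2)$. As $\psi'$ is bounded,
\[
G_{q_i}(c_i)=\psi(\theta)q_i^2/2+O(q_i^2A/N).
\]
So the last sum in (\ref{eq:Z}) is within $O(A^3/N^3)$ of a constant.

\emph{Case (b).} For $0<|y|\le A/N$,
\[
z-\Gamma(\theta+y)=\operatorname{sgn}(y)\,\kappa/2+O(A/N).
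\]
Hence $H(d)\ge\kappa|d|/(4N)$ for $|d|\le A$. Put $\Delta=\kappa/(4N)$. As $\psi$ is bounded, the last sum in (\ref{eq:Z}) is $O(A^2/N^2)$.

In both cases $H(0)=0$, and $H(d_k)\ge\Delta$ whenever $d_k\ne0$. In both cases the last sum in (\ref{eq:Z}) is within $0.1\Delta$ of a constant once $N/A^3$ is large enough.
\end{proof}

\subsection{An Algorithm for Uniform Training}\label{sec:alg}

Now let $x$ be uniform and $h(y)=y^\alpha$ with $\alpha>0$. Put $\beta=1/(1+\alpha)\in(0,1)$ and $F(t)=t^\beta$. Choose the unit of work so that all sizes are integers. Then $f(t)$ is a positive multiple of $F(t_0+t)$ minus a constant, for some $t_0\ge0$. So an optimal order minimizes $\sum_jw_jF(t_0+C_j)$.

For two jobs with $p_i<p_j$ and for $y>p_j$, define
\[
\rho_{ij}(y)=\frac{F(y)-F(y-p_i)}{F(y)-F(y-p_j)} .
\]

\begin{lemma}\label{lem:threshold}
The function $\rho_{ij}$ is strictly increasing. In every optimal order, $j$ precedes $i$ if and only if $y=t_0+C_i$ satisfies
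\begin{equation}
y>p_j\quad\text{and}\quad w_i/w_j\le\rho_{ij}(y). \label{eq:rule}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:threshold}. The lemma says that the completion time of the shorter job decides the order of the pair, whatever jobs lie between them.

Number the jobs by nondecreasing size, breaking ties by nonincreasing weight. For $1\le t\le P$, let $E_i(t)$ be the set of jobs $j$ with $p_j>p_i$ that satisfy (\ref{eq:rule}) at $y=t_0+t$. These sets grow with $t$. So the family $\mathcal E_i=\{E_i(1),\dots,E_i(P)\}$ has at most $n$ members, and it can be found by one binary search for each $j$.

A \emph{block} is either the empty set or a set $U\cap U'$, where
\begin{itemize}
\item $U$ is the set of all jobs, or $U=\{i+1,\dots,n\}\setminus E$ for some $i$ and some $E\in\mathcal E_i$;
\item $U'$ is the set of all jobs, or $U'\in\mathcal E_{i'}$ for some $i'$.
\end{itemize}
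There are $O(n^4)$ blocks. Algorithm~\ref{alg:split} splits each block at its lowest-numbered job. It works on a finite grid $\mathcal G$ of work levels. We write $\lceil t\rceil_{\mathcal G}$ for the least grid point that is at least $t$, and $p(J)$ for the total size of a set $J$.

\begin{algorithm}[t]
\caption{Splitting at the Shortest Job}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE The jobs, the families $\mathcal E_i$, and a grid $\mathcal G\ni0$.
\ENSURE An order of the jobs.
\STATE Set $T(\emptyset,t)=0$ for all $t\in\mathcal G$.
\FOR{each nonempty block $J$, by increasing cardinality, and each $t\in\mathcal G$}
\STATE $i=\min J$; $T(J,t)=\infty$;
\FOR{$E\in\mathcal E_i$}
\STATE $J_1=J\cap E$; $J_2=J\setminus(E\cup\{i\})$;
\STATE $t'=t+p(J_1)+p_i$;
\IF{$J_1,J_2$ are blocks and $t'\le\max\mathcal G$}
\STATE $Y=T(J_1,t)+w_if(t')+T(J_2,\lceil t'\rceil_{\mathcal G})$;
\STATE $T(J,t)=\min\{T(J,t),Y\}$;
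\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{return} the order given by the splits $(J_1,i,J_2)$ that attain $T(\{1,\dots,n\},0)$;
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}

\begin{definition}
An FPTAS for (\ref{pro:P}) takes an instance and a rational $\varepsilon\in(0,1]$, and returns an order of cost at most $1+\varepsilon$ times the optimum, in time polynomial in the input length and $1/\varepsilon$.
\end{definition}

\begin{theorem}\label{thm:input}
Let the speed be a step function given in the input. The following hold for nondecreasing speeds, and also for nonincreasing speeds, even if all speeds are within any fixed factor greater than $1$ of each other.
\begin{enumerate}
\item Problem (\ref{pro:P}) is strongly NP-hard, and it has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\item It is NP-hard with two speed levels.
\item With $k$ speed levels and a unary input $I$, it is W[1]-hard in $k$. Under ETH, it cannot be solved in time $\phi(k)|I|^{o(k/\log k)}$ for any function $\phi$.
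\end{enumerate}
\end{theorem}
\begin{proof}
Apply Section~\ref{sec:gadget} to $x(\tau)=\lceil\tau\rceil$, for which $\psi(\tau)=\chi(1/2-\tau)$ on $(0,1)$. For $\chi=1$, property (a) holds at $\theta=1/2$. For $\chi=-1$, property (b) holds at $\theta=0$.

Let $K$ be $R^4N^2$ times a sufficiently large integer constant, and put $\eta=1/K$ and $\sigma=1$. Use the sizes and weights of Lemma~\ref{lem:tangent}, which are positive. Let the speed at time $\tau$ be
\[
1+\chi\eta\lceil\theta+\tau\rceil,\qquad 0<\tau\le R-\theta .
\]
Advancing the clock by $K+\theta$ gives a machine that satisfies (\ref{eq:tangent}), and it changes all costs by the same amount. By the proof of Lemma~\ref{lem:tangent}, the last job ends when $\theta+\tau=\theta+m+\delta+O(\eta R^2)<m+1$. So we may hold the speed constant from level $m+1$ on. The machine then has $m+1$ monotone speed levels, within a factor $1+O(R/K)$ of each other.

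By the choice of $K$, the error $O(R^4/K)$ in Lemma~\ref{lem:tangent} is at most $0.1\Delta$. With Lemma~\ref{lem:gadget}, this gives a number $Y_0$ such that
\begin{equation}
\begin{aligned}
\mathrm{cost}&\le Y_0+0.2\,\eta\Delta&&\text{for balanced orders},\\
\mathrm{cost}&\ge Y_0+0.8\,\eta\Delta&&\text{for all other orders}.
\end{aligned}\label{eq:gap}
\end{equation}
Thus the \textsc{Bin Filling} instance has a solution if and only if the optimum is at most $Y_0+\eta\Delta/2$.

Since $\psi$ is piecewise linear, the data and this threshold are explicit rationals, computable in time polynomial in the binary input length. Their numerators and common denominator are $A^{O(1)}$. The three hardness facts in Section~\ref{sec:gadget} therefore carry over to (\ref{pro:P}).

Finally, every order costs at most $A^{O(1)}$, while $\eta\Delta\ge A^{-O(1)}$. An FPTAS run with a suitable $\varepsilon=A^{-O(1)}$ would return a balanced order whenever one exists. It would thus solve unary \textsc{Bin Filling} in polynomial time.
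\end{proof}

\noindent\textbf{Insight}: The approximation schemes of \cite{stiller,megow} cannot be made fully polynomial for concave or for convex costs, unless P${}={}$NP. In the concave instance, each speed-up occurs in the \emph{middle} of a separator, and this produces a penalty that is quadratic in its displacement. The extra weight $\eta q_i^2/2$ of an item offsets its preference for faster gaps.

\begin{theorem}\label{thm:fixed}
Fix $x$ and $h$ satisfying Assumptions~\ref{asp:x}--\ref{asp:comp}. If $x$ is not uniform, then (\ref{pro:P}) on the machine $s=h\circ x$ is strongly NP-hard, and it has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
We add one heavy job that occupies the machine until time $K+\theta$, after which Lemmas~\ref{lem:tangent} and~\ref{lem:gadget} apply. The details are in Appendix~\ref{app:fixed}.
\end{proof}

\noindent\textbf{Insight}: The curve $h$ enters (\ref{pro:Q}) only through the sign of its slope. The hardness comes from the periodic part $\psi$ of the training profile, however small that part is.

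\begin{theorem}\label{thm:fptas}
Let $s(\tau)=(\tau+x_0)^\alpha$ for fixed rationals $x_0\ge0$ and $\alpha>0$. Then (\ref{pro:P}) has an FPTAS. Moreover, for integer sizes, an optimal order can be found by polynomial preprocessing followed by $O(n^5P)$ operations, counting evaluations of $f$ and real arithmetic at unit cost.
\end{theorem}

The proof is in Appendix~\ref{app:fptas}.

\noindent\textbf{Insight}: Theorem~\ref{thm:fptas} also improves the PTAS of \cite{megow} for speed scaling. There the scheduler chooses the speed, running at speed $s$ takes power $s^\nu$ for a fixed rational $\nu>1$, and the energy budget is $\mathsf E$. Let $W_j$ be the total weight of $j$ and its successors. By H\"older's inequality, as in the reduction of \cite{megow}, the least cost of a given order is
\[
\mathsf E^{-1/(\nu-1)}\Bigl(\sum_jp_jW_j^{1-1/\nu}\Bigr)^{\nu/(\nu-1)} .
\]
Reversing the order and exchanging sizes with weights turns the sum into (\ref{pro:P}) with $\beta=1-1/\nu$. So this problem has an FPTAS too.

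\begin{corollary}\label{cor:dich}
Suppose $\mathrm P\ne\mathrm{NP}$. Let $h(y)=y^\alpha$ with $\alpha>0$ rational, let Assumptions~\ref{asp:x} and~\ref{asp:comp} hold, and let $x(0)$ be rational. Then (\ref{pro:P}) has an FPTAS if and only if $x$ is uniform.
\end{corollary}
\begin{proof}
The curve $y^\alpha$ satisfies Assumption~\ref{asp:h}. Combine Theorems~\ref{thm:fixed} and~\ref{thm:fptas}.
\end{proof}

\noindent\textbf{Insight}: The machine with speed $\tau$ has an FPTAS, while the machine with speed $\lceil\tau\rceil$ is strongly NP-hard. Jumps are not needed for hardness. For any rational $0<\xi<1/(2\pi)$, the speed $\tau+\xi\sin(2\pi\tau)$ is analytic and strictly increasing, and it also gives a strongly NP-hard problem.

\section{Conclusion}

We have shown that $1||\sum w_jf(C_j)$ is strongly NP-hard for concave $f$ and for convex $f$, even for fixed functions that arise from periodic retraining. Together with the known approximation schemes, this settles the approximability of both classes: each has a PTAS, and neither has an FPTAS unless P${}={}$NP. For increasing power-law curves, uniform training is the only periodic profile that admits an FPTAS. We have not classified uniform training for other learning curves.

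\appendix
\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
Start from a unary instance of \textsc{Bin Filling} and build the jobs of Section~\ref{sec:gadget}. Let $K$ be $R^4N^2$ times a sufficiently large integer constant. Put $\sigma=h(K)$ and $\eta=|h'(K)|/h(K)$, so that (\ref{eq:tangent}) holds. Use the sizes and weights of Lemma~\ref{lem:tangent}, and add a job $0$ with
\[
p_0=\int_0^{K+\theta}s,\qquad w_0=16NRK .
\]
The speed lies in $[\sigma/2,2\sigma]$ throughout $[K-1,K+R]$.

\emph{Job $0$ comes first.} The other jobs have total weight at most $2R$ and end by time $K+R\le2K$. So in every order their cost lies between $0$ and $4RK$. If job $0$ is not first, at least $\sigma/N$ units of work precede it. It then ends at least $1/(2N)$ later, which costs at least $8RK$. Such an order therefore costs at least $4RK$ more than any order that starts with job $0$.

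\emph{The gap.} For orders that start with job $0$, the remaining jobs begin at time $K+\theta$. Lemmas~\ref{lem:tangent} and~\ref{lem:gadget} give (\ref{eq:gap}) for these orders, with a suitable $Y_0$.

\emph{Rounding.} By Assumption~\ref{asp:h}, the numbers $\sigma$ and $\eta$, and hence all sizes and weights, lie between $K^{-O(1)}$ and $K^{O(1)}$. There are at most $K$ jobs. Replace every size and weight by a multiple of $K^{-r}$ within distance $2K^{-r}$ of it, where $r$ is a large integer constant. Each completion time that was at least $K+\theta$ moves by $O(K^{1-r}/\sigma)$. The arguments above use only these completion times and the nonnegativity of the others. So for large $r$, each of the cost bounds changes by at most $0.1\eta\Delta$.

The rounded data, and $Y_0$ to within $0.1\eta\Delta$, can be computed in time $K^{O(1)}$. Indeed, they involve only $h(K)$, $h'(K)$, one-sided values of $x$, and single or repeated integrals of the monotone functions $x$ and $s$ against polynomials. Assumptions~\ref{asp:x} and~\ref{asp:comp} and Riemann sums give these to any inverse polynomial accuracy.

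After rounding, job $0$ followed by a balanced order costs at most $Y_0+0.3\eta\Delta$, and every other order costs at least $Y_0+0.7\eta\Delta$. All numerators, the common denominator, all costs and $1/(\eta\Delta)$ are $A^{O(1)}$. Both claims now follow as in the proof of Theorem~\ref{thm:input}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}
\begin{proof}
Write $a=p_i<b=p_j$ and $\rho=\rho_{ij}$. For $v>0$, put
\[
\omega(v)=\frac{F(v+a)-F(v)}{F(v+b)-F(v)}\in(0,1).
\]

\emph{Step 1: monotonicity.} We have
\[
\frac1{\rho(y)}-1=\frac{\int_a^bF'(y-r)\,dr}{\int_0^aF'(y-r)\,dr}.
\]
The ratio $F'(y-r)/F'(y-a)$ strictly decreases in $y$ for $r>a$ and strictly increases for $r<a$. Hence $\rho$ is strictly increasing. Likewise, $F'(v+r)/F'(v+a)$ increases in $v$ for $r>a$ and decreases for $r<a$. Hence $\omega$ is decreasing.

\emph{Step 2: an inequality.} We claim that for $b-a<t\le u$,
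\begin{multline}
\omega(u)\bigl(F(u+b)-F(t+b)\bigr)\\
\ge\rho(t+a)\bigl(F(u+a)-F(t+a)\bigr). \label{eq:key}
\end{multline}
Both sides vanish if $t=u$, so assume $t<u$. Put $\gamma=(1-\beta)/2$. For $0<y<y'$, the slope of a chord of $F$ is
\[
F[y,y']:=\frac{F(y')-F(y)}{y'-y}=(yy')^{-\gamma}\,\Theta\Bigl(\frac12\log\frac{y'}y\Bigr),
\]
where $\Theta(r)=\sinh(\beta r)/\sinh r$. Since $r\coth r$ increases, $\Theta$ decreases on $(0,\infty)$, and so $\Theta\le\beta$. It follows that
\begin{align*}
\omega(u)=\frac ab\,\frac{F[u,u+a]}{F[u,u+b]}&\ge\frac ab\Bigl(\frac{u+b}{u+a}\Bigr)^{\gamma},\\
\frac{F[t+b,u+b]}{F[t+a,u+a]}&\ge\Bigl(\frac{(t+a)(u+a)}{(t+b)(u+b)}\Bigr)^{\gamma}.
\end{align*}
The product of the two lower bounds is $\frac ab(\frac{t+a}{t+b})^\gamma$. It remains to show that $\rho(t+a)$ is at most this number.

Put $y=t+a>b$ and $D(r)=F[y-r,y]$. For $0<r<y$, the bound $\Theta\le\beta$ gives
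\begin{align*}
(\log D)'(r)&=\frac1r\Bigl(\frac{F'(y-r)}{D(r)}-1\Bigr)\\
&\ge\frac1r\Bigl(\Bigl(\frac y{y-r}\Bigr)^{\gamma}-1\Bigr)\ge\frac\gamma y .
\end{align*}
Therefore
\[
\frac{D(b)}{D(a)}\ge e^{\gamma(b-a)/y}\ge\Bigl(\frac{t+b}{t+a}\Bigr)^{\gamma}.
\]
Since $\rho(y)=\frac abD(a)/D(b)$, this proves (\ref{eq:key}).

Now fix an optimal order, and include the offset $t_0$ in all work levels. Let the earlier of $i$ and $j$ start at level $t$, and let the jobs between them have total size $u-t$. The later of the two then ends at $c=u+a+b$. For a job $k$ between them, let $u_k\in(t,u]$ be the level at which it would end if the earlier job were removed. Sums over $k$ range over these jobs.

\emph{Step 3: $j$ precedes $i$.} Here $t_0+C_i=c>b$. Moving $i$ directly behind $j$ does not lower the cost, so
\begin{multline}
\sum_kw_k\bigl(F(u_k+a+b)-F(u_k+b)\bigr)\\
\ge w_i\bigl(F(c)-F(t+a+b)\bigr). \label{eq:move1}
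\end{multline}
Swapping $i$ and $j$ does not lower it either, so
\begin{multline}
w_j\bigl(F(c)-F(t+b)\bigr)\ge w_i\bigl(F(c)-F(t+a)\bigr)\\
+\sum_kw_k\bigl(F(u_k+b)-F(u_k+a)\bigr). \label{eq:move2}
\end{multline}
Put $\lambda=1/\rho(c)-1>0$. For $t\le v\le u$ we have $\rho(v+a+b)\le\rho(c)$, which says that
\[
F(v+b)-F(v+a)\ge\lambda\bigl(F(v+a+b)-F(v+b)\bigr).
\]
Apply this at $v=t$ and at each $u_k$, and then use (\ref{eq:move1}). The right side of (\ref{eq:move2}) is at least
\begin{multline*}
w_i\bigl(F(c)-F(t+b)\bigr)+\lambda w_i\bigl(F(t+a+b)-F(t+b)\bigr)\\
+\lambda w_i\bigl(F(c)-F(t+a+b)\bigr),
\end{multline*}
which equals $(1+\lambda)w_i(F(c)-F(t+b))$. Hence $w_i/w_j\le\rho(c)$, and (\ref{eq:rule}) holds.

\emph{Step 4: $i$ precedes $j$.} Here $t_0+C_i=t+a$. If $t+a\le b$, then (\ref{eq:rule}) fails, as required. So assume $t+a>b$, and put $M=F(c)-F(t+a)$. Neither swapping $i$ and $j$ nor moving $i$ directly behind $j$ lowers the cost. These two facts read
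\begin{align*}
w_iM\ge{}&w_j\bigl(F(c)-F(t+b)\bigr)\\
&-\sum_kw_k\bigl(F(u_k+b)-F(u_k+a)\bigr),\\
w_iM\ge{}&w_j\bigl(F(c)-F(u+b)\bigr)\\
&+\sum_kw_k\bigl(F(u_k+a)-F(u_k)\bigr).
\end{align*}
Add them with multipliers $\omega(u)$ and $1-\omega(u)$. The coefficient of $w_k$ on the right becomes
\[
\bigl(\omega(u_k)-\omega(u)\bigr)\bigl(F(u_k+b)-F(u_k)\bigr)\ge0 .
\]
Dropping these terms gives
\[
\frac{w_i}{w_j}M\ge F(c)-F(u+b)+\omega(u)\bigl(F(u+b)-F(t+b)\bigr).
\]
Now $F(c)-F(u+b)=\rho(c)(F(c)-F(u+a))$, and $\rho(c)>\rho(t+a)$. Together with (\ref{eq:key}), this shows that the right side exceeds $\rho(t+a)M$. Hence $w_i/w_j>\rho(t+a)$, and (\ref{eq:rule}) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fptas}}\label{app:fptas}
\begin{proof}
Exchanging two jobs of equal size affects no other job. So some optimal order lists the jobs of each size by increasing number. Fix such an order, with work levels $C_j^*$. By Lemma~\ref{lem:threshold}, the higher-numbered jobs that precede $i$ are exactly those in $E_i(C_i^*)$.

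Split this order at its lowest-numbered job, and split the two sides recursively. Every nonempty segment that arises is a run of consecutive jobs. Its left neighbor $i$ and right neighbor $i'$, when they exist, have lower numbers than all its members. The segment therefore equals
\[
\bigl(\{i+1,\dots,n\}\setminus E_i(C_i^*)\bigr)\cap E_{i'}(C_{i'}^*),
\]
with the set of all jobs in place of a factor whose neighbor is missing. Thus every segment is a block, and Algorithm~\ref{alg:split} considers every split of this recursion.

Conversely, a finite value $T(J,t)$ is at least the true cost of the corresponding order of $J$ started at level $t$, because rounding only raises the arguments of $f$.

\emph{Exact algorithm.} With $\mathcal G=\{0,\dots,P\}$ there is no rounding, so the output is optimal. There are $O(n^4)$ blocks, each with at most $n$ splits, which can be tabulated in advance. The table $T$ is then filled in $O(n^5P)$ operations.

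\emph{FPTAS.} Put $\zeta=1+\varepsilon/(2n)$. Let $\mathcal G$ consist of $0$ and the powers $1,\zeta,\zeta^2,\dots$, up to the first one above $2P$. Then $|\mathcal G|=O(n\log(2P)/\varepsilon)$. Follow the splits of the optimal order. By induction, a segment at depth $d$ is evaluated at no more than $\zeta^d$ times its true starting level. So job $j$ is charged at a level of at most $\zeta^nC_j^*\le(1+\varepsilon)C_j^*\le2P$. Since $f$ is concave and $f(0)=0$,
\[
T(\{1,\dots,n\},0)\le(1+\varepsilon)\sum_jw_jf(C_j^*).
\]

It remains to check the bit complexity. Each test of (\ref{eq:rule}) asks for the sign of an expression with a fixed number of radicals of fixed degree. This is an algebraic number of bounded degree and polynomial bit size, so its sign can be found in polynomial time. Each value of $f$ may be replaced by a rational upper bound within a factor $1+\varepsilon$. The output then costs at most $(1+\varepsilon)^2$ times the optimum, and running the algorithm with $\varepsilon/3$ completes the proof.
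\end{proof}

\end{document}
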